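# Exact minimax optimality of deep ReLU network learning over sparse parameter spaces: unbounded targets and non-orthogonal expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity of the target is one of the known mechanisms by which deep learning outperforms linear methods in nonparametric regression. Hayakawa and Suzuki (2019) proved that ReLU networks are minimax optimal, up to logarithmic factors, for bounded targets with sparse coefficients in unknown affine copies of orthonormal wavelet systems. We remove both the logarithmic gap and the boundedness of the target. For bounded wavelets, we determine the minimax risk up to constants for all parameters and dimensions. It has three regimes, and the pointwise median of three least squares networks attains it in each. We also settle the problem, left open by those authors, of dropping orthogonality. On their non-orthogonal class, empirical risk minimization over sparse networks is optimal up to $(\log n)^3$, and over a suitable finite set of such networks it is optimal up to a constant. The main tool is an inequality that bounds sparse approximation error by minimax risk for arbitrary dictionaries.

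## 1 Introduction

A deep network can reuse one learned pattern at many positions and scales, so it is a natural estimator for sparse combinations of such patterns. This paper determines how accurately these combinations can be learned. This section gives an overview, and formal definitions follow in later sections.

### 1.1 Nonparametric regression

The data are
$$Y_i=f^\circ(X_i)+\xi_i,\qquad i=1,\dots,n,$$
where the $X_i$ are uniform on $Q=[0,1]^d$, the $\xi_i$ are $N(0,\sigma^2)$ with $\sigma>0$, and all these variables are independent. The risk of an estimator and the minimax risk of a class are
$$R(\hat f,f^\circ)=\mathrm E\|\hat f-f^\circ\|_{L^2(Q)}^2,\qquad R_n^*(\mathcal F^\circ)=\inf_{\hat f}\sup_{f^\circ\in\mathcal F^\circ}R(\hat f,f^\circ).$$

Hayakawa and Suzuki (2019), hereafter HS, introduced a class $\mathcal K^p_\Psi$ of sums of affinely transformed wavelet series. Its parameter $p\in(0,2)$ measures sparsity, and its parameter $\beta>0$ measures the decay of energy across scales. Put
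$$\alpha=\frac1p-\frac12,\qquad \theta=\frac{2\alpha}{2\alpha+1}=1-\frac p2,\qquad \gamma=\frac\beta d .$$
Their main theorem (Theorem 5.10) bounds the risk of a network by $CF^2n^{-\theta}(\log n)^3$ for targets with $\|f^\circ\|_\infty\le F$. Their lower bound, whose proof applies when $\gamma\le2\alpha$, is of order $n^{-\theta}(\log n)^{-2\alpha\theta}$.

Besides this gap, HS point out two limitations. Boundedness prevents them from treating the whole class when $\beta$ is small (Remark 4.16). For a non-orthogonal class $\mathcal L^p_\Phi$, they leave optimality open even up to logarithms (Section 6.2).

### 1.2 Related work on deep networks and sparse estimation

Near-optimal rates for ReLU networks were established by Schmidt-Hieber (2020) and Suzuki (2019). The logarithms have since been removed for Lipschitz functions by Ou and Bölcskei (2024) and for Hölder balls by Nagler (2026). These classes are bounded and smooth, whereas $\mathcal K^p_\Psi$ need be neither.

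For one known basis, $(\log n/n)^{1-p/2}$ is the familiar rate of thresholding (Cohen et al., 2001). That random design can spoil the usual $L^2$ rates for unbounded functions was noticed by Baraud (2002) and explained by Birgé (2004). Our wavelet lower bounds use these known mechanisms. The difficulty lies in the upper bound, since the wavelets and affine maps are unknown and different components may cancel. For it we adapt the majority-of-three argument of Aden-Ali et al. (2024), which Høgsgaard et al. (2026) extended to medians of interpolators. We apply it to noisy data, at every height of an unbounded error function.

For orthogonal expansions, comparisons between sparse approximation and minimax risk go back to Donoho et al. (1990) and Donoho (1993). For general dictionaries, Li and Siegel (2024) bound greedy approximation errors by entropy numbers of the convex hull. The closest statistical result is that of Zhang (2013), refined in arXiv:2612.45530. It shows that a projected nearest neighbor estimator is minimax up to a logarithmic factor on $\ell^q$ balls, $q\le1$, for every fixed design matrix. We need instead an approximation by few atoms, from dictionaries that grow with the rank of the coefficient.

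### 1.3 Contribution of this paper

**Table 1.** Risk over $\mathcal K^p_\Psi$ for uniformly bounded wavelets.

| | $\gamma<\theta$ | $\theta\le\gamma<2\alpha$ | $\gamma\ge2\alpha$ |
|---|---|---|---|
| HS, bounded targets (upper bound) | $n^{-\theta}(\log n)^3$ | $n^{-\theta}(\log n)^3$ | $n^{-\theta}(\log n)^3$ |
| This work, bounded targets (exact order) | $(\log n/n)^\theta$ | $(\log n/n)^\theta$ | $n^{-\gamma/(1+\gamma)}$ |
| This work, all targets (exact order) | $n^{-\gamma}$ | $(\log n/n)^\theta$ | $n^{-\gamma/(1+\gamma)}$ |

Our results are as follows.

- We prove the exact rates in Table 1 and attain them with ReLU networks that share parameters (Theorems 3.2 and 4.3).
- We prove that deep learning is minimax optimal over $\mathcal L^p_\Phi$ for all $p<1$ (Theorem 4.5). For $p\ge1$ the minimax risk is infinite.
- We bound sparse approximation error by minimax risk with no assumption on the correlations between atoms (Theorem 2.4).

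Section 2 collects the statistical tools. Section 3 defines the target classes and gives lower bounds. Section 4 presents the estimators and the main theorems, and Section 5 discusses what remains open. Longer proofs are in the appendix.

### 1.4 Notation

- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(Q)$, and $e\otimes e$ is the operator $v\mapsto\langle e,v\rangle e$.
- For arrays, $\|\cdot\|_0$ counts nonzero entries and $\|\cdot\|_\infty$ is the largest absolute entry.
- For $k\in\mathbb Z_{\ge0}^d$, we write $|k|=\sum_ik_i$, $\bar k=\max_ik_i$ and $2^kx=(2^{k_i}x_i)_i$.
- Constants $c,C$ and those in $\lesssim,\asymp,\mathrm O(\cdot)$ depend only on $d$, $\sigma$ and the fixed parameters of the class. Statements about rates concern sufficiently large $n$.

## 2 General tools in statistical estimation

### 2.1 Lower and upper bounds on the risk

The Kullback–Leibler divergence between the data laws for $f$ and $g$ is $n\|f-g\|^2/(2\sigma^2)$. Fano's inequality (see Tsybakov, 2009) therefore takes the following form.

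**Lemma 2.1.** *If $\mathcal F^\circ$ contains $J\ge2$ functions of norm at most $r$ with mutual distances at least $\delta$, then*
$$R_n^*(\mathcal F^\circ)\ge\frac{\delta^2}4\Big(1-\frac{nr^2/(2\sigma^2)+\log2}{\log J}\Big).$$

The next lemma is an instance of the van Trees inequality (Gill and Levit, 1995).

**Lemma 2.2.** *Suppose that $\mathcal F^\circ$ contains $\sum_{i\le s}t_ie_i$ for all $t\in[-1,1]^s$, and let $\Sigma=\sum_ie_i\otimes e_i$. Then*
$$R_n^*(\mathcal F^\circ)\ge\frac{\sigma^2}n\operatorname{tr}\big[\Sigma(\Sigma+\pi^2\sigma^2/n)^{-1}\big].$$

*Proof.* By projecting onto this compact convex set, we may assume that $\hat f=\sum_i\hat t_ie_i$ with $\hat t$ bounded. Give $t$ the prior density $\prod_i\cos^2(\pi t_i/2)$, and let $G$ be the Gram matrix of the $e_i$.

The gradient $v$ in $t$ of the joint log-density satisfies $\mathrm E[vv^\top]=nG/\sigma^2+\pi^2\mathrm{Id}$. Integration by parts gives $\mathrm E[(\hat t-t)v^\top]=\mathrm{Id}$. By the Cauchy–Schwarz inequality,
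$$\mathrm E[(\hat t-t)(\hat t-t)^\top]\succeq(nG/\sigma^2+\pi^2\mathrm{Id})^{-1}.$$
Multiply by $G$ and take the trace, noting that $G$ and $\Sigma$ have the same nonzero eigenvalues. ∎

An empirical risk minimizer (ERM) over $\mathcal F$ minimizes $\sum_i(Y_i-g(X_i))^2$ over $g\in\mathcal F$. All our models are continuous images of compact parameter sets, so measurable minimizers exist. Let $V_{\mathcal F}(\delta)$ be the logarithm of the $\delta$-covering number of $\mathcal F$ in the supremum norm on $Q$.

**Theorem 2.3** (Schmidt-Hieber, 2020, Lemma 4; HS, Theorem 2.6). *Suppose that $f^\circ$ and all members of $\mathcal F$ are bounded by $F$, and that $V_{\mathcal F}(\delta)\ge1$. Then, for an absolute constant $C$, the ERM satisfies*
$$R(\hat f,f^\circ)\le4\inf_{g\in\mathcal F}\|g-f^\circ\|^2+C\Big(\frac{(F^2+\sigma^2)V_{\mathcal F}(\delta)}n+(F+\sigma)\delta\Big).$$

### 2.2 Relationship between sparse approximation and minimax risk

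Let $\mathcal D_1\subset\mathcal D_2\subset\cdots$ be arbitrary nonempty subsets of $L^2(Q)$, and let $p,C_1>0$. Let $\mathcal C$ consist of all finite sums $\sum_ic_ig_i$ with $g_i\in\mathcal D_i$ and $|c_i|\le C_1i^{-1/p}$.

**Theorem 2.4.** *Put $\lambda=10^{2/p}\pi^2\sigma^2/n$. For every such sum $f=\sum_{i\le I}c_ig_i$, there is $c'\in\mathbb R^I$ with $\|c'\|_\infty\le3C_1I^{3/2}$ and*
$$\Big\|f-\sum_{i\le I}c_i'g_i\Big\|^2+\lambda\|c'\|_0\le20\pi^2\,10^{2/p}R_n^*(\mathcal C)+\lambda(2\log I+3).$$

Thus, apart from the last term, $\mathrm O(nR_n^*)$ atoms approximate each target to squared error $\mathrm O(R_n^*)$. We can use this without knowing $R_n^*$ explicitly. The proof is in Section A.1.

## 3 Sparse target function classes

All wavelets and generators are functions on $Q$ of unit $L^2$ norm, extended by zero to $\mathbb R^d$.

### 3.1 Sparse wavelet coefficients

Call $\psi$ an orthonormal wavelet if the functions $\psi_{k,\ell}=2^{|k|/2}\psi(2^k\cdot-\ell)$, with $k,\ell\in\mathbb Z^d_{\ge0}$ and $\ell_i<2^{k_i}$, are orthonormal. This includes the tensor product wavelets of HS.

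**Definition 3.1** (HS). Fix $0<p<2$, $\beta,C_1,C_2>0$, $C_3\ge1$ and an integer $n_s\ge1$. The class $\mathcal J^p_\psi$ consists of the series $\sum a_{k,\ell}\psi_{k,\ell}$ whose $i$-th largest absolute coefficient is at most $C_1i^{-1/p}$ for every $i$, and for which
$$\sum_{\bar k\ge m}\sum_\ell a_{k,\ell}^2\le C_22^{-\beta m}\qquad(m\ge0).$$
Call $(A,b)$ *admissible* if $|\det A|^{-1},\|A\|_\infty,\|b\|_\infty\le C_3$. For a nonempty set $\Psi$ of orthonormal wavelets, let
$$\mathcal K^p_\Psi=\Big\{\sum_{j=1}^{n_s}f_j(A_j\cdot-b_j)\ \Big|\ f_j\in\mathcal J^p_{\psi_j},\ \psi_j\in\Psi,\ (A_j,b_j)\text{ admissible}\Big\}.$$

We write $\mathcal K^p_\Psi(F)$ for the subclass with $\|f\|_\infty\le F$, and set
$$r_n=\begin{cases}(\log n/n)^\theta&(\gamma<2\alpha),\\ n^{-\gamma/(1+\gamma)}&(\gamma\ge2\alpha).\end{cases}$$

**Theorem 3.2.** *If $\Psi$ contains a bounded wavelet, then $R_n^*(\mathcal K^p_\Psi(F))\gtrsim r_n$ for every fixed $F>0$, and $R_n^*(\mathcal K^p_\Psi)\gtrsim r_n+n^{-\gamma}$.*

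*Proof.* Let $\psi\in\Psi$ be bounded. We use the $M=2^{md}$ disjointly supported wavelets of level $k=(m,\dots,m)$. A combination of $N$ of them with coefficients in $[-a,a]$ belongs to $\mathcal J^p_\psi\subset\mathcal K^p_\Psi$ if
$$N^{1/p}a\le C_1,\qquad Na^2\le C_2M^{-\gamma}.\tag{1}$$
Its supremum norm is at most $a\sqrt M\|\psi\|_\infty$, which tends to zero in the first two constructions below.

Suppose that $\gamma<2\alpha$. Then we can choose $\zeta$ with $1-\theta<\zeta<\min\{1,\theta/\gamma\}$. Take $M\asymp n^\zeta$, $N=\lfloor(n/\log n)^{1-\theta}\rfloor$ and $a=c\sqrt{\log n/n}$. For small $c$, (1) holds. When $M\ge4N$, there are at least $(M/N)^{N/5}$ subsets of $\{1,\dots,M\}$ of size $N$ whose symmetric differences have size at least $N/2$ (Massart, 2007, Lemma 4.10). Putting the coefficient $a$ on each subset and applying Lemma 2.1 with $c$ small gives a lower bound of order $Na^2\asymp r_n$.

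Suppose that $\gamma\ge2\alpha$. Take $N=M\asymp n^{1/(1+\gamma)}$ and $a=c/\sqrt n$. Since $1+\gamma\ge2/p$, (1) holds for small $c$. Lemma 2.2 gives a lower bound of order $M/n\asymp r_n$.

Finally, take $N=1$, $2n\le M<2^{d+1}n$ and $a=\min\{C_1,\sqrt{C_2}\}M^{-\gamma/2}$. With probability at least $1/2$, no input falls in the support of $\psi_{k,0}$. On this event the two targets $\pm a\psi_{k,0}$ produce the same data. The average of their risks is therefore at least $a^2/2\asymp n^{-\gamma}$. ∎

### 3.2 The non-orthogonal class

**Definition 3.3** (HS, Section 6.2). Fix $p,\beta,C_1>0$ and $C_2,C_3\ge1$. For a generator $\varphi$, let
$$\mathcal L^p_\varphi=\Big\{\sum_{i=1}^\infty c_i\varphi(A_i\cdot-b_i)\ \Big|\ |c_i|\le C_1i^{-1/p},\ \|A_i\|_\infty,\|b_i\|_\infty\le C_2i^\beta,\ |\det A_i|^{-1}\le C_3\Big\},$$
where the series are required to converge in $L^2$. For a nonempty set $\Phi$ of generators, let $\mathcal L^p_\Phi=\bigcup_{\varphi\in\Phi}\mathcal L^p_\varphi$.

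**Lemma 3.4.** *There is $c>0$ such that $nR_n^*(\mathcal L^p_\Phi)\gtrsim n^c$. If $p\ge1$, then $R_n^*(\mathcal L^p_\Phi)=\infty$.*

*Proof.* For an integer $s\ge2$, the atoms $\varphi(s\cdot-\ell)$, $\ell\in\{0,\dots,s-1\}^d$, are orthogonal and are allowed at every position $i\ge s^{1/\beta}$. Put them at the first $s^d$ such positions. Lemma 2.2 then applies to orthogonal $e_\ell$ with $\|e_\ell\|^2\gtrsim s^{-C}$. Taking $s=\lfloor n^{1/C}\rfloor$ gives $nR_n^*\gtrsim s^d$.

If $p\ge1$, then $\sum_i i^{-1/p}$ diverges. By repeating atoms, we see that the class contains their whole linear span. Lemma 2.2 gives $R_n^*\ge s^d\sigma^2/n$ for every $s$. ∎

## 4 Learning ability of deep ReLU networks

### 4.1 Networks and their complexity

Let $\mathcal N(L,S,D,B)$ be the set of ReLU networks with $L$ hidden layers of width $D$ and at most $S$ nonzero parameters, each of absolute value at most $B\ge1$. Clipping the outputs to $[-F,F]$ gives $\mathcal N_F(L,S,D,B)$. By Lemma 5.2 of HS, both sets satisfy
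$$V(\delta)\lesssim S(L+1)\log\frac{B(L+1)(D+1)}\delta\qquad(0<\delta<1).\tag{2}$$

We keep the approximability assumption of HS. We write $\Phi\subset\mathrm{AP}$ if, for each $0<\varepsilon<1/2$, every $\varphi\in\Phi$ is within $\varepsilon$ in $L^2(Q)$ of a network with $L,S,D\lesssim\log(1/\varepsilon)$ and $B\lesssim1/\varepsilon$, uniformly in $\varphi$. The Haar wavelet is an example.

The following lemma, proved in Section A.2, provides subnetworks with controlled support. We call them *blocks*.

**Lemma 4.1.** *Let $\Phi\subset\mathrm{AP}$ and $H=\sup_{\varphi\in\Phi}\|\varphi\|_\infty\in[1,\infty]$. For $0<\varepsilon\le1/4$, there is a family $\mathcal G_\varepsilon$ of networks with $L,S,D\lesssim\log(1/\varepsilon)$ and $B\lesssim1/\varepsilon$ such that:*

1. *every $\varphi\in\Phi$ is within $C\varepsilon$ of a member of $\mathcal G_\varepsilon$ in $L^2(\mathbb R^d)$;*
2. *every member vanishes outside $(0,1)^d$, is bounded by $H$, and is Lipschitz with constant $\exp(C\log^2(1/\varepsilon))$;*
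3. *$V_{\mathcal G_\varepsilon}(\delta)\lesssim\log^2(1/\varepsilon)\log(1/(\varepsilon\delta))$ for $0<\delta<1$.*

### 4.2 Generalization ability for the wavelet case ($\mathcal K^p_\Psi$)

Let $\gamma_0=\min\{\gamma,\theta\}$ if $\gamma<2\alpha$, and $\gamma_0=\gamma/(1+\gamma)$ otherwise. Then $\gamma_0\le\gamma$, $\gamma_0<1$ and $n^{-\gamma_0}\lesssim r_n+n^{-\gamma}$. Put $\kappa=(1-\gamma_0)/2$.

For an integer $m\ge1$, there are $N_m=(2^{m+1}-1)^d$ indices $(k,\ell)$ with $\bar k\le m$. Given $M\ge2^{md}$, define $K_k=M2^{-|k|}$ for $\bar k\le m$. Since $K_k\ge\prod_i2^{m-k_i}\ge1$,
$$\sum_{\bar k\le m}K_k^{-s}\le(1-2^{-s})^{-d}\qquad(s>0).\tag{3}$$

**Definition 4.2.** For $1\le N\le N_m$, the model $\mathcal F(m,M,N)$ consists of the networks
$$x\mapsto\sum_{j=1}^{n_s}\sum_{\bar k\le m}\sum_\ell h_{jk\ell}\,g_{jk}\big(2^k(A_jx-b_j)-\ell\big).$$
Here $(A_j,b_j)$ is admissible, $g_{jk}\in\mathcal G_{1/(4K_k)}$ is a block from Lemma 4.1 applied to $\Psi$, and
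$$\|h\|_0\le n_sN,\qquad\sum_{j,k,\ell}K_k^\kappa h_{jk\ell}^2\le W:=n_sC_2(1-2^{-\kappa})^{-d}M^{1-\gamma_0}.\tag{4}$$

The blocks, affine maps and output weights are all trained. Each block is shared among the translates at its level, and finer levels use smaller blocks. The second constraint in (4) is a weighted form of weight decay, which takes the place of clipping.

The following is our main result. Its proof is in Section A.3.

**Theorem 4.3.** *Let $\Psi\subset\mathrm{AP}$, $0<p<2$ and $\beta>0$, and put $N^\star=\lceil(n/\log n)^{1-\theta}\rceil$.*

*(i) Suppose that $\Psi$ is uniformly bounded. Take $M=n$ and*
$$m=\lfloor d^{-1}\log_2n\rfloor,\ N=N^\star\quad(\gamma<2\alpha);\qquad m=\lfloor(d+\beta)^{-1}\log_2n\rfloor,\ N=N_m\quad(\gamma\ge2\alpha).$$
*Compute an ERM over $\mathcal F(m,M,N)$, by the same rule, on each of three disjoint subsamples of size $\lfloor n/3\rfloor$. Their pointwise median $\hat f$ satisfies*
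$$\sup_{f^\circ\in\mathcal K^p_\Psi}R(\hat f,f^\circ)\asymp R_n^*(\mathcal K^p_\Psi)\asymp r_n+n^{-\gamma}.$$

*(ii) Let $\Psi$ be bounded or not, and let $F\ge\max\{1,\sigma\}$. Take $M=n^{1/\gamma_0}$ and $m=\lfloor d^{-1}\log_2M\rfloor$. Restrict the output weights in $\mathcal F(m,M,N^\star)$ to $n^{-2}\mathbb Z$, and clip the networks to $[-F,F]$. With $C$ independent of $F$, the ERM over this model satisfies*
$$\sup_{f^\circ\in\mathcal K^p_\Psi(F)}R(\hat f,f^\circ)\le CF^2(\log n/n)^\theta.$$

*(iii) If $\Psi$ is uniformly bounded, then $R_n^*(\mathcal K^p_\Psi(F))\asymp r_n$ for every fixed $F>0$, and one of the two estimators above attains this rate.*

**Remark 4.4.** Part (ii) has the hypotheses of the main theorem of HS and replaces $(\log n)^3$ by $(\log n)^{1-p/2}$. The median of three numbers is their sum minus their maximum and minimum, so the estimator in (i) is itself a ReLU network. Both estimators have $L=\mathrm O(\log n)$, $S,D=\mathrm O(n^{1/(2\alpha+1)}\log n)$ and $B=n^{\mathrm O(1)}$.

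For $d=1$ and bounded wavelets, linear estimators have worst-case risk at least $cn^{-\beta/(1+\beta)}$ (HS, Theorem 4.15). Part (i) thus shows that deep learning is polynomially faster whenever $\beta<2\alpha$, including the previously excluded range $\beta\le1$. It also shows that every estimator becomes arbitrarily slow on the full class as $\beta\to0$.

### 4.3 Generalization ability for the non-orthogonal case ($\mathcal L^p_\Phi$)

By Lemma 3.4, only $p<1$ is of interest. Our assumptions on $\Phi$ are those that HS make for finite combinations in their Theorem 5.6.

**Theorem 4.5.** *Let $0<p<1$ and $\beta>0$, and let $\Phi\subset\mathrm{AP}$ be uniformly bounded. Write $R_n^*=R_n^*(\mathcal L^p_\Phi)$. There are a constant $F$ and parameters*
$$L=\mathrm O(\log n),\qquad S,D=\mathrm O(nR_n^*\log n),\qquad B=n^{\mathrm O(1)}$$
*such that:*

*(i) the ERM over $\mathcal N_F(L,S,D,B)$ satisfies $\sup_{f^\circ\in\mathcal L^p_\Phi}R(\hat f,f^\circ)\lesssim(\log n)^3R_n^*$;*

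*(ii) the ERM over a suitable finite, nonrandom subset of $\mathcal N_F(L,S,D,B)$ satisfies $\sup_{f^\circ\in\mathcal L^p_\Phi}R(\hat f,f^\circ)\asymp R_n^*$.*

Part (i) answers the question of HS for their own estimator. The proof is in Section A.4.

**Remark 4.6.** The optimal exponent here need not be $\theta$. For $d=1$ and $\Phi=\{1_{[0,1]}\}$, it equals $2/(2+p)>\theta$.

For the lower bound, take $e_i=C_1s^{-1/p}1_{[(i-1)/s,1]}$, $i\le s$. Their Gram matrix has all eigenvalues at least $C_1^2s^{-1-2/p}/4$. Lemma 2.2 with $s\asymp n^{p/(2+p)}$ gives $R_n^*\gtrsim n^{-2/(2+p)}$.

For the upper bound, the tail of a target after $s$ terms has total variation $\mathrm O(s^{1-1/p})$. Hence the target is within $\mathrm O(s^{-1/p})$ of a bounded step function with $\mathrm O(s)$ jumps. Theorem 2.3 and (2) give $R_n^*\lesssim s^{-2/p}+s(\log n)^3/n$.

## 5 Summary and discussion

### 5.1 Summary

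We have determined the minimax risk over the sparse wavelet classes of HS, with and without a bound on the target, and attained it by deep ReLU networks. We have also shown that minimax optimality of deep learning does not require an orthogonal expansion.

### 5.2 Discussion and future work

Our exact rates use restricted network models. We do not know whether the ERM over all of $\mathcal N_F(L,S,D,B)$ attains them, or whether a single ERM can replace the median in Theorem 4.3(i).

Theorem 4.5 establishes optimality without a closed formula for the rate of a general generator, and its finite model comes from a packing argument. All our estimators are tuned to the target class. As in HS, we assume exact optimization, so adaptation and gradient-based training remain to be studied.

## A Proofs

### A.1 Proof of Theorem 2.4

We start with a consequence of a known identity for determinantal sampling (see Dereziński et al., 2020), and include its proof.

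**Lemma A.1.** *For a positive definite $I\times I$ matrix $G$, $x\in\mathbb R^I$ and $\lambda>0$, there is $y\in\mathbb R^I$ with*
$$(x-y)^\top G(x-y)+\lambda\|y\|_0\le\lambda x^\top x+\lambda\operatorname{tr}[G(G+\lambda)^{-1}].$$

*Proof.* Realize $G$ as the Gram matrix of vectors $v_1,\dots,v_I$. Put $v=\sum_i x_iv_i$ and $\Sigma=\sum_i v_i\otimes v_i$. Draw $T\subset\{1,\dots,I\}$ with probability $\det(G_T/\lambda)/\det(\mathrm{Id}+G/\lambda)$, where $G_T$ is the principal submatrix. Differentiating
$$\det(\mathrm{Id}+zG/\lambda)=\sum_Tz^{|T|}\det(G_T/\lambda)$$
at $z=1$ gives $\mathrm E|T|=\operatorname{tr}[G(G+\lambda)^{-1}]$.

Let $\delta_T$ be the distance from $v$ to the span of $\{v_i\}_{i\in T}$. The same expansion, for the family with $v$ appended, gives
$$\sum_T\det(G_T/\lambda)\Big(1+\frac{\delta_T^2}\lambda\Big)=\det\Big(\mathrm{Id}+\frac{\Sigma+v\otimes v}\lambda\Big)=\det\Big(\mathrm{Id}+\frac G\lambda\Big)\big(1+\langle v,(\Sigma+\lambda)^{-1}v\rangle\big).$$
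Thus $\mathrm E\delta_T^2=\lambda x^\top G(G+\lambda)^{-1}x\le\lambda x^\top x$. Choose $T$ for which $\delta_T^2+\lambda|T|$ is at most its mean, and let $y$ represent the projection of $v$. ∎

We now prove the theorem. Put $f_i=c_ig_i$, and let all operators act on the span of the $f_i$.

*Choice of weights.* We use a regularized version of the weights of Lewis (1978). Over $w_i\ge1/i$, minimize the continuous coercive function
$$\log\det(\mathrm{Id}+\Sigma/\lambda)+\sum_iw_i,\qquad\text{where }\Sigma=\sum_i\frac{f_i\otimes f_i}{w_i}.$$
At a minimizer, let $U=\sum_iw_i$ and $E=\{i:w_i>1/i\}$. The first-order conditions are
$$\langle f_i,(\Sigma+\lambda)^{-1}f_i\rangle\le w_i^2,\qquad\text{with equality for }i\in E.\tag{5}$$
Since $\Sigma\succeq f_i\otimes f_i/w_i$, the left side is also at most $w_i$. Hence $w_i\le1$ for every $i$. Dividing (5) by $w_i$ and summing gives $\operatorname{tr}[\Sigma(\Sigma+\lambda)^{-1}]\le U$.

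*Approximation in terms of $U$.* Let $G_0$ be the Gram matrix of the $f_i/\sqrt{w_i}$. Apply Lemma A.1 with $G=G_0+(\lambda/I)\mathrm{Id}$ and $x_i=\sqrt{w_i}$. The added diagonal increases the trace in that lemma by at most $1$. With $c_i'=c_iy_i/\sqrt{w_i}$, we obtain
$$\Big\|f-\sum_ic_i'g_i\Big\|^2+\frac\lambda I\sum_i(x_i-y_i)^2+\lambda\|c'\|_0\le\lambda(2U+1).\tag{6}$$
As $U\le I$, this implies $|y_i|\le3I$, and so $|c_i'|\le3C_1I^{3/2}$.

*A minimax lower bound in terms of $U$.* We select atoms at random and amplify them by repetition. Take independent $\eta_i\sim\mathrm{Bernoulli}(w_i)$ for $i\in E$, and put $\eta_i=0$ otherwise. Let
$$m_i=\lceil1/w_i\rceil\le\min\{i,2/w_i\},\qquad s_i=\sum_{l<i}\eta_lm_l,$$
so that $\mathrm Es_i\le2i$. Call $i$ *accepted* if $\eta_i=1$ and $s_i\le8i$.

Assign to an accepted $i$ the positions $i+s_i,\dots,i+s_i+m_i-1$. They lie in $[i,10i]$, and different indices receive disjoint positions. At each of them, $g_i$ is allowed with any coefficient of absolute value at most $10^{-1/p}|c_i|$. Lemma 2.2 therefore applies to the vectors $e_i=10^{-1/p}f_i/w_i$ with $i$ accepted. For every realization,
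$$\frac{nR_n^*(\mathcal C)}{\sigma^2}\ge\sum_{i\text{ accepted}}\frac{\langle f_i,(\Sigma'+\lambda)^{-1}f_i\rangle}{w_i^2},\qquad\Sigma'=\sum_{i\text{ accepted}}\frac{f_i\otimes f_i}{w_i^2}.\tag{7}$$

For $i\in E$, put $z_i=(\Sigma+\lambda)^{-1}f_i/w_i$. By (5), $\langle z_i,f_i/w_i\rangle=\langle z_i,(\Sigma+\lambda)z_i\rangle=1$. Hence the variable
$$\zeta_i=\lambda\|z_i\|^2+\sum_{l\ne i}\eta_l\langle z_i,f_l\rangle^2/w_l^2$$
has mean at most $1$. By the Cauchy–Schwarz inequality, the $i$-th summand in (7) is at least $1/\langle z_i,(\Sigma'+\lambda)z_i\rangle\ge1/(1+\zeta_i)$.

The event $\{\zeta_i\le4,\ s_i\le8i\}$ is independent of $\eta_i$, and has probability at least $1/2$ by Markov's inequality. Taking expectations in (7) gives $nR_n^*(\mathcal C)/\sigma^2\ge\frac1{10}\sum_{i\in E}w_i$. The weights outside $E$ sum to at most $1+\log I$, so
$$U\le10nR_n^*(\mathcal C)/\sigma^2+1+\log I.$$
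Substitution in (6) completes the proof. ∎

### A.2 Proof of Lemma 4.1

After padding with identity layers, a single class $\mathcal N(L,S,D,B)$ of the stated size contains an $\varepsilon$-approximant of each $\varphi\in\Phi$. On $Q$, its members have supremum norm and Lipschitz constant at most $\Lambda=\exp(C\log^2(1/\varepsilon))$. Define
$$\chi(x)=\min\Big\{H,\ \Lambda^3\varepsilon^{-2}\big(\min_i\min\{x_i,1-x_i\}\big)_+\Big\},$$
and let $\mathcal G_\varepsilon$ consist of the functions $\max\{\min\{g,\chi\},-\chi\}$ with $g$ in this class. The factor $\Lambda^3\varepsilon^{-2}$ is a product of $\mathrm O(\log(1/\varepsilon))$ weights of size at most $1/\varepsilon$, so these are networks of the required size.

Property 2 is immediate. Property 3 follows from (2), because clipping is a contraction. For property 1, clipping $g$ at $H$ does not increase its error on $Q$. Clipping further at $\chi$ changes it by at most $\Lambda$ on a subset of $Q$ of measure at most $2d\varepsilon^2/\Lambda^2$. Outside $Q$, both the block and $\varphi$ vanish. ∎

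### A.3 Proof of Theorem 4.3

Write $\mathcal F=\mathcal F(m,M,N)$. We call a function $g(2^k(A\cdot-b)-\ell)$ as in Definition 4.2 an *atom of level $k$*.

#### A.3.1 Approximation and complexity

**Lemma A.2.** *For each $f^\circ\in\mathcal K^p_\Psi$ there is $g^*\in\mathcal F$, whose atoms have $L^2$ norm $\mathrm O(1)$, such that*
$$\|f^\circ-g^*\|^2\lesssim2^{-\beta m}+M^{-\gamma_0}+N^{-2\alpha}1_{\{N<N_m\}}.$$

*Proof.* An admissible change of variables increases $L^2(\mathbb R^d)$ norms by at most $\sqrt{C_3}$, so we may treat each component $f_j$ separately. Keep its $N$ largest coefficients with $\bar k\le m$. The squared error is at most $C_22^{-\beta m}$, plus $C_1^2\sum_{i>N}i^{-2/p}\lesssim N^{-2\alpha}$ if $N<N_m$.

Since $\beta\bar k\ge\gamma_0|k|$, the retained coefficients satisfy $\sum_\ell a_{k,\ell}^2\le C_2(K_k/M)^{\gamma_0}$. With $h_{jk\ell}=2^{|k|/2}a_{k,\ell}$, this gives
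$$K_k^\kappa\sum_\ell h_{jk\ell}^2\le C_2M^{1-\gamma_0}K_k^{-\kappa},$$
and (4) follows from (3).

At level $k$, replace $\psi_j$ by its approximant in $\mathcal G_{1/(4K_k)}$. Translates at one level have disjoint supports, so the $L^2$ error at that level is $\mathrm O((K_k/M)^{\gamma_0/2}K_k^{-1})$. By (3), these errors sum to $\mathrm O(M^{-\gamma_0/2})$. ∎

**Lemma A.3.** *There is a list of $\exp(\mathrm O(\log^{d+3}M))$ values of the inner parameters $(g_{jk},A_j,b_j)_{j,k}$ with the following property. In any member of $\mathcal F$, the inner parameters can be replaced by a listed value, keeping $h$ fixed, so that the function changes by at most $1/M$ on $Q$.*

*Proof.* Since $\sum|h_{jk\ell}|\le\sqrt{n_sN_mW}\lesssim M$, it suffices to change each atom by at most $cM^{-2}$. By Lemma 4.1, covering each of the $n_s(m+1)^d$ blocks to accuracy $cM^{-2}/2$ costs entropy $\mathrm O(\log^3M)$. By the Lipschitz bound, it then suffices to cover the admissible pairs to accuracy $\exp(-C\log^2M)$. ∎

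*Proof of Theorem 4.3(ii).* Lemma A.2 gives squared error $\mathrm O((\log n/n)^\theta)$. Rounding the output weights of $g^*$ toward zero preserves (4) and changes $g^*$ by $\mathrm O(1/n)$ in $L^2$. Clipping does not increase the error.

There are $\exp(\mathrm O(N^\star\log n))$ possible vectors $h$. By Lemma A.3, the model therefore has $V(1/n)\lesssim N^\star\log n$. Theorem 2.3 gives the claim, because $N^\star\log n/n\asymp(\log n/n)^\theta$. ∎

#### A.3.2 Error at the design points

For the rest of Section A.3, we use the assumptions and parameters of part (i). In particular, $M=n$ and $H<\infty$. Fix $f^\circ$ and take $g^*$ from Lemma A.2, so that
$$\|f^\circ-g^*\|^2\lesssim r_n+n^{-\gamma}.\tag{8}$$
Let $n'=\lfloor n/3\rfloor$, let $\hat g$ be the ERM on the first $n'$ observations, and put $\hat u=\hat g-g^*$. We write $\|\cdot\|_{n'}$ for the normalized empirical norm on this subsample, and claim that
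$$\mathrm E\|\hat u\|_{n'}^2\lesssim r_n+n^{-\gamma}.\tag{9}$$

For each value listed in Lemma A.3 and each set of $n_sN$ indices, form the span of $g^*$ and the corresponding atoms. These spaces have dimension at most $n_sN+1$, and $\hat u$ is uniformly within $1/n$ of one of them. Their number $J$ satisfies
$$N+\log J\lesssim N\log(eN_m/N)+\log^{d+3}n\lesssim nr_n.$$

Let $\Gamma$ be the largest empirical norm of the projection of the noise vector $\xi$ onto one of these spaces, evaluated at the design points. Conditionally on the design, Jensen's inequality and $\mathrm Ee^{\chi_r^2/4}=2^{r/2}$ give $\mathrm E\Gamma^2\lesssim(N+\log J)/n\lesssim r_n$.

Comparing the empirical risks of $\hat g$ and $g^*$ yields
$$\|\hat u\|_{n'}^2\le2\langle f^\circ-g^*+\xi,\hat u\rangle_{n'}\le2\big(\|f^\circ-g^*\|_{n'}+\Gamma\big)\|\hat u\|_{n'}+4\|\xi\|_{n'}/n.$$
Hence $\|\hat u\|_{n'}^2\le4(\|f^\circ-g^*\|_{n'}+\Gamma)^2+8\|\xi\|_{n'}/n$. Taking expectations and using (8) proves (9).

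#### A.3.3 Complexity of level sets

To pass from (9) to the $L^2$ norm, we study the sets $\{|\hat u|>T\}$. We locate each atom by a sample point in its support, which avoids a cost of $\log n$ per atom.

Let $\mathcal U=\mathcal F-g^*$. We regard each $u\in\mathcal U$ as given with its expansion $u=\sum_\nu h_\nu\phi_\nu$ into the atoms of the two networks, and write $K_\nu$ for the value of $K_k$ at the level of $\phi_\nu$. Then:

- $|\phi_\nu|\le H$;
- at any point, at most $2n_s$ atoms of each level are nonzero;
- $\sum_\nu K_\nu^\kappa h_\nu^2\le2W$.

For $T>0$ and constants $c_0,C_0>0$, define
$$z_\nu=\frac{|h_\nu|K_\nu^{\kappa/4}}{c_0T},\qquad\operatorname{cost}_T(u)=C_0\sum_{\nu:\,z_\nu\ge1}K_\nu^{\kappa/2}z_\nu.$$
Integrating term by term gives
$$\int_0^\infty T\operatorname{cost}_T(u)\,\mathrm dT=\frac{C_0}{c_0^2}\sum_\nu K_\nu^\kappa h_\nu^2\lesssim W.\tag{10}$$

**Lemma A.4.** *The constants $c_0,C_0$ can be chosen so that the following holds. For every $T>0$ and finite $Z\subset Q$, there is a countable family of sets $E_\omega\subset Z$, with costs $c(\omega)\ge0$, such that*
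$$\sum_\omega e^{-\tau c(\omega)}\le\exp(|Z|e^{1-\tau})\qquad(\tau\ge1).\tag{11}$$
*Moreover, for each $u\in\mathcal U$, some $\omega$ satisfies $c(\omega)\le\operatorname{cost}_T(u)$ and*
$$Z\cap\{|u|>T\}\subset E_\omega\subset\{|u|>T/2\}.$$

*Proof.* Fix $x_0\in Z$. An atom of level $k$ that is nonzero at $x_0$ has the form $g(2^kA(x-x_0)+s)$ with $s\in(0,1)^d$. Admissible matrices have uniformly bounded inverses, so the atom vanishes unless $\|x-x_0\|_\infty\lesssim2^{-\min_ik_i}$. Also, $2^{\bar k-\min_ik_i}\le K_k$. Thus, wherever one of two such atoms is nonzero, their arguments differ by
$$\mathrm O(K_k\|A-A'\|_\infty+\|s-s'\|_\infty).$$
By properties 2 and 3 of Lemma 4.1, for each integer $q\ne0$ these atoms can be partitioned into at most
$$\exp\big(C\log^2(4K_k)\log(4K_k|q|)\big)\le\exp\big(C'K_k^{\kappa/2}|q|\big)$$
cells of diameter at most $1/|q|$ in the supremum norm.

A *label* is a tuple $(x_0,k,q,\text{cell})$, and its cost is $C_0K_k^{\kappa/2}|q|$. By (3), we can choose $C_0\ge1$ so large that the sum of $e^{-\text{cost}}$ over the labels with a given $x_0$ is at most $1/2$.

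A *code* $\omega$ is a finite multiset of labels, and $c(\omega)$ is the sum of their costs. Every label costs at least $1$, so for $\tau\ge1$,
$$\sum_\omega e^{-\tau c(\omega)}=\prod_{\text{labels}}\frac1{1-e^{-\tau\,\text{cost}}}\le\exp\Big(2e^{1-\tau}\sum_{\text{labels}}e^{-\text{cost}}\Big)\le\exp(|Z|e^{1-\tau}).$$

To encode $u$, put $\delta_k=c_0TK_k^{-\kappa/4}$. For an atom $\phi_\nu$ of level $k$, let $q_\nu$ be $h_\nu/\delta_k$ rounded toward zero. If $q_\nu\ne0$ and $\phi_\nu$ does not vanish identically on $Z$, record the label $(x_0,k,q_\nu,\text{cell of }\phi_\nu)$, where $x_0$ is the lexicographically first point of $Z$ with $\phi_\nu(x_0)\neq0$. Since $|q_\nu|=\lfloor z_\nu\rfloor$, the resulting code costs at most $\operatorname{cost}_T(u)$.

Replacing every $h_\nu$ by $q_\nu\delta_k$ changes $u$ by at most $2n_sH\sum_k\delta_k$. Suppose that $u$ and $u'$ have the same code, and match their recorded atoms by label. A matched pair of level $k$ contributes at most $\delta_k$ to the difference of the rounded functions. At any point, at most $4n_s$ pairs of each level contribute. Therefore, on $Z$,
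$$|u-u'|\le4n_s(H+1)\sum_k\delta_k\le T/4,$$
where the last inequality holds by (3) if $c_0$ is small.

For each code that occurs, choose a representative $u_\omega$ and set $E_\omega=Z\cap\{|u_\omega|>3T/4\}$. These sets have the required properties. ∎

#### A.3.4 The median of three networks

Define
$$P_T(x)=\mathrm P(|\hat u(x)|>T),\qquad\mu_T=\frac1{n'}\mathrm E\Big[3\,\#\{i\le n':|\hat u(X_i)|>T/2\}+2\operatorname{cost}_T(\hat u)\Big].$$
By (9), (10) and $W/n\asymp n^{-\gamma_0}$,
$$\int_0^\infty T\mu_T\,\mathrm dT\le6\,\mathrm E\|\hat u\|_{n'}^2+CW/n\lesssim r_n+n^{-\gamma}.\tag{12}$$

Fix $\tau\ge1$ and a nonrandom measurable set $\Omega\subset Q$ of volume $|\Omega|$. Let $X_1',\dots,X_{n'}'$ be independent copies of the inputs, and put
$$\Delta=\sup_{u\in\mathcal U}\Big\{\sum_i1_{\{X_i'\in\Omega,\ |u(X_i')|>T\}}-3\sum_i1_{\{X_i\in\Omega,\ |u(X_i)|>T/2\}}-2\tau\operatorname{cost}_T(u)\Big\}.$$
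This is a supremum of a Borel function over a compact parameter set, so it is universally measurable. Lemma A.4 with $Z=\Omega\cap\{X_i,X_i':i\le n'\}$ gives
$$e^{\Delta/2}\le\sum_\omega e^{-\tau c(\omega)}\prod_i\exp\Big(\frac{1_{E_\omega}(X_i')-3\cdot1_{E_\omega}(X_i)}2\Big).$$

Swap each pair $(X_i,X_i')$ independently with probability $1/2$. This preserves both $Z$ and the law of $\Delta$. Under the swaps, each factor of the product has mean at most $1$, since $e^{1/2}+e^{-3/2}<2$. Jensen's inequality and (11) yield $\mathrm E\Delta\le2e^{1-\tau}\mathrm E|Z|=4n'e^{1-\tau}|\Omega|$. Substituting $u=\hat u$, we obtain
$$\int_\Omega P_T(x)\,\mathrm dx\le\tau\mu_T+4e^{1-\tau}|\Omega|.$$

Following the idea of Aden-Ali et al. (2024), we apply this to the level sets of $P_T$. For $0<t<1$, take $\Omega=\{P_T>t\}$ and $\tau=\log(8e/t)$. Then $t|\Omega|\le\tau\mu_T+t|\Omega|/2$, and so
$$\int_QP_T^2\,\mathrm dx=\int_0^12t\,|\{P_T>t\}|\,\mathrm dt\le4\mu_T\int_0^1\log(8e/t)\,\mathrm dt\le17\mu_T.$$

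If $|\hat f(x)-g^*(x)|>T$, then at least two of the three independent ERMs differ from $g^*(x)$ by more than $T$. This event has probability at most $3P_T(x)^2$. Consequently,
$$\mathrm E\|\hat f-g^*\|^2\le\int_0^\infty6T\int_QP_T^2\,\mathrm dx\,\mathrm dT\le102\int_0^\infty T\mu_T\,\mathrm dT.$$
Together with (8), (12) and Theorem 3.2, this proves part (i).

For part (iii), the lower bound is in Theorem 3.2. If $\gamma<2\alpha$, the upper bound follows from part (ii), after enlarging $F$ if necessary. If $\gamma\ge2\alpha$, it follows from part (i), because then $n^{-\gamma}\le r_n$. ∎

### A.4 Proof of Theorem 4.5

Put $\varrho^2=R_n^*$, $N=\lceil n\varrho^2\rceil$ and $F=C_1H\sum_ii^{-1/p}$, where $H=\sup_{\varphi\in\Phi}\|\varphi\|_\infty$. Every target is bounded by $F$. With Lemma 3.4, this gives $n^c\lesssim N\asymp n\varrho^2\lesssim n$.

*Part (i).* Truncating a target after $I=\lceil n^{p/(1-p)}\rceil$ terms changes it by $\mathrm O(1/n)$. Apply Theorem 2.4, taking for $\mathcal D_i$ the affine copies of its generator that are allowed at position $i$. Since $\log I\lesssim N$, we obtain a combination of $\mathrm O(N)$ atoms with error $\mathrm O(\varrho)$ and coefficients $\mathrm O(I^{3/2})$. The entries of their affine maps are at most $C_2I^\beta$.

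Replace the generator by its approximant in $\mathcal G_\varepsilon$ with $\varepsilon=1/(4nI^{5/2})$, which adds an error $\mathrm O(1/n)$, and clip at $F$. The result is a network in $\mathcal N_F(L,S,D,B)$, with parameters as stated, within $\mathrm O(\varrho)$ of the target. By (2), $V(1/n)\lesssim N(\log n)^3$. Theorem 2.3 proves (i).

*Part (ii).* We use the local entropy method of Le Cam (1973) and Birgé (1983); see also Prasadan and Neykov (2024). By Lemma 2.1 and the definition of $\varrho$, a $4\varrho$-separated subset of $\mathcal L^p_\Phi$ whose members have norm at most $8\varrho$ has at most $e^{CN}$ elements.

Interleaving two expansions shows that $t(f-f')\in\mathcal L^p_\varphi$ whenever $f,f'\in\mathcal L^p_\varphi$ and $0\le t\le2^{-1/p}$. Let $r\ge r_0:=2^{2+1/p}\varrho$, and consider an $r$-separated subset of $\mathcal L^p_\varphi$ within distance $2r$ of some $f'\in\mathcal L^p_\varphi$. Subtracting $f'$ and multiplying by $4\varrho/r$ shows that this subset also has at most $e^{CN}$ elements. Iterating over dyadic radii, a maximal $r_0$-separated set $\mathcal P_\varphi\subset\mathcal L^p_\varphi$ has at most $e^{CN(j+1)}$ points in any ball of radius $2^jr_0$. In particular, it is finite.

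By Lemma 4.1, $\Phi$ has an $\mathrm O(1/n)$-net $\Phi_0\subset\Phi$ in $L^2$ with $\log|\Phi_0|\lesssim\log^3n\lesssim N$. Replacing the generator of a target by its nearest point in $\Phi_0$ changes the target by $\mathrm O(1/n)$, because $\sum_i|c_i|$ is bounded.

Now replace each member of $\bigcup_{\varphi\in\Phi_0}\mathcal P_\varphi$ by its network from part (i). The resulting finite model $\mathcal M$ has two properties:

- each target $f^\circ$ is within $\mathrm O(\varrho)$ of some $g^*\in\mathcal M$;
- each ball of radius $2^j\varrho$, $j\ge1$, contains at most $e^{CNj}$ members of $\mathcal M$.

For $g\in\mathcal M$, put $v=g-f^\circ$, $v_*=g^*-f^\circ$ and $t=1/(8\sigma^2)$. Integrating out the Gaussian noise and using $|v|,|v_*|\le2F$, we get
$$\mathrm Ee^{t[(Y-g^*(X))^2-(Y-g(X))^2]}\le\mathrm Ee^{-tv(X)^2/2+3tv_*(X)^2/2}\le1-c\|v\|^2+C\|v_*\|^2.$$
Hence $g$ has empirical risk no larger than that of $g^*$ with probability at most $\exp(CN-cn\|v\|^2)$. By a union bound, the ERM over $\mathcal M$ satisfies
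$$\mathrm P\big(2^{j-1}\varrho<\|\hat f-f^\circ\|\le2^j\varrho\big)\le\exp\big(N(Cj-c4^j)\big).$$
The right side is at most $e^{-c4^j/2}$ once $j$ exceeds a constant. Summing over $j$ gives $R(\hat f,f^\circ)\lesssim\varrho^2$ uniformly in $f^\circ$. The reverse inequality for the worst-case risk holds by the definition of $R_n^*$. ∎
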